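# LEAST-SQUARES ESTIMATION OF A ROOT FOLLOWING A GENERAL SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

Running Head: Estimation after general designs

AMS subject classification: Primary 62L05; Secondary 62L20, 62J05

Keywords and Phrases: sequential design, stochastic approximation, stochastic regression, superefficiency

## Abstract

Frees and Ruppert (1986) showed that a hyperplane fitted to the data of a Robbins-Monro experiment estimates the root of a regression function on $R^p$ efficiently. We show that the Robbins-Monro recursion can be replaced by an assumption on the rate of convergence alone. Suppose that the function is smooth, with nonsingular derivative at the root, that the errors satisfy the usual martingale central limit conditions, and that each response carries bounded Fisher information about the root. After any design converging at rate $n^{-1/2+o(1)}$, least squares has the efficient normal limit along sample sizes of logarithmic density one, except at a set of roots of Hausdorff dimension at most $p-1$. Both exceptions disappear for i.i.d. errors and designs obeying a locally uniform root-$n$ moment bound of order above two. Neither the rate nor the dimension can be improved, and exceptional sample sizes do occur. For symmetric i.i.d. errors of unknown density, a correction made after the experiment attains the Fisher information bound.

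## §1. Introduction

Suppose that an experiment produces the vectors

$$Y_k=M(X_k)+\xi_k+\varepsilon_k,\qquad k=1,2,\ldots \tag{1.1}$$

in $R^p$. Each design point $X_k$ is selected in the light of the earlier data, $\varepsilon_k$ is a martingale difference with limiting covariance $\Sigma$, and $\xi_k$ is a negligible bias. The object of interest is the root $\theta$ of the unknown function $M$. Write $A=\dot M(\theta)$. As is customary, we call an estimator efficient if $\sqrt n$ times its error is asymptotically normal with mean zero and covariance

$$\Sigma_2=A^{-1}\Sigma(A^{-1})'.$$

The best known design is that of Robbins and Monro (1951),

$$X_{n+1}=X_n-n^{-1}D_nY_n. \tag{1.2}$$

Lai and Robbins (1979, 1981) chose $D_n$ adaptively, so that $X_n$ is efficient and the cost $C_n=\sum_{k\le n}|X_k-\theta|^2$ is of order $\log n$. Wei (1987) gave a multivariate procedure with these properties. Ruppert (1988) and Polyak and Juditsky (1992) obtained efficiency by taking longer steps and averaging the design points, at a cost which grows like a power of $n$.

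Frees and Ruppert (1986; see also 1990) instead fitted a hyperplane by least squares and took its root $\hat\theta$. Their main result, Theorem 3.2 of the 1986 paper, says that $\hat\theta$ is efficient after (1.2). It assumes that $D_n\to D$, that $D$ is symmetric and $A$ is symmetric positive definite, and that the eigenvalues of $DA$ exceed $1/2$. Recently Yu, Banerjee and Ritov (2026) proved, for $p=1$, that a fitted line is also efficient after a specially randomized bisection design.

Each of these theorems concerns a particular algorithm. The general theory of stochastic regression does not remove this restriction. Lai and Wei (1982) prove consistency when the smallest eigenvalue of the design matrix dominates the logarithm of the largest, and here both are typically of order $\log n$. Their normality theorem requires the design matrix to stabilize under a nonrandom normalization. Without such a condition least squares need not be asymptotically normal (Deshpande et al., 2018).

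In this paper the rule generating the design is left unspecified. We assume that the cost is $n^{o(1)}$, that $M$ is close enough to linear along the design, and that a single response carries bounded information about $\theta$. We assume no lower bound on the spread of the design, and no limit for it. Theorem 3.2 shows that $\hat\theta$ is then efficient, apart from a set of roots of dimension at most $p-1$ and a set of sample sizes of logarithmic density zero. It also gives simple conditions that remove each exception. It contains the theorem of Frees and Ruppert, without their symmetry assumptions and with $M$ merely differentiable at $\theta$.

Theorem 3.3 lowers the covariance from $\Sigma_2$ to the Fisher bound when the errors are i.i.d. and symmetric and there is no bias. For such errors this confirms a possibility raised in §6 of Frees and Ruppert (1986). Theorem 3.4 shows that the restrictions in Theorem 3.2 are needed.

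The proof has two parts. First, a design which does not know $\theta$ cannot avoid scattering around it in every direction. This is related to the negligibility of superefficiency (Le Cam, 1953; Rissanen, 1986; Barron and Hengartner, 1998). It is also related to results showing that low regret forces growth of the expected design matrix in linear bandits (Lattimore and Szepesvári, 2017; Banerjee et al., 2022). We need, and prove, a bound for the realized matrix. Second, the harm done to the intercept by not knowing the slope, summed over all sample sizes, is only of order $\log C_n$. This part starts from a recursion of Lai and Wei (1982).

## §2. Design Properties

This section lists the assumptions and gives three lower bounds on the spread of a design.

Let $\{F_n\}$ be a filtration. A design is any sequence with $X_n$ measurable with respect to $F_{n-1}$. The vectors $\xi_n$ and $\varepsilon_n$ are $F_n$-measurable. Statements about random quantities hold almost surely unless marked with $P$ or $D$. We use $|\cdot|$ for the Euclidean and operator norms and $K$ for constants that may change from line to line. Put

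$$V_n(t)=\sum_{k=1}^n(X_k-t)(X_k-t)',\qquad C_n(t)=\operatorname{trace}V_n(t),\qquad S_n=\sum_{k=1}^n\varepsilon_k ,$$

and omit the argument when $t=\theta$.

**A1.** $M(\theta)=0$ and $M(x)=A(x-\theta)+o(|x-\theta|)$ as $x\to\theta$, with $A$ nonsingular.

**A2.** $E(\varepsilon_n|F_{n-1})=0$. The matrices $E(\varepsilon_n\varepsilon_n'|F_{n-1})$ are finite and converge to a nonrandom positive definite $\Sigma$. For each $\delta>0$,
$$n^{-1}\sum_{k\le n}E\big(|\varepsilon_k|^2\,1\{|\varepsilon_k|>\delta\sqrt n\}\,\big|F_{k-1}\big)\to_P0 .$$

**A3.** $\xi_n=o(n^{-1/2})$.

**A4.** One of the following holds.

(i) $X_n\to\theta$ and $C_n=O_P(\log n)$.

(ii) $\log(1+C_n)=o(\log n)$ and, for some $a,\eta>0$, $X_n-\theta=O(n^{-a})$ and the remainder in A1 is $O(|x-\theta|^{1+\eta})$.

For almost sure results we use **A2\***, which is A2 together with $\sup_nE(|\varepsilon_n|^\gamma|F_{n-1})<\infty$ for some $\gamma>2$.

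Remarks: A2 covers i.i.d. errors with mean zero and a finite nonsingular covariance. If $M$ is twice differentiable, A4(ii) holds whenever $|X_n-\theta|\le n^{-1/2+o(1)}$.

These assumptions allow the useless design $X_n\equiv\theta$, so we must express the fact that the experimenter does not know $\theta$. Let the true law be the member $P_\theta$ of a family $\{P_t:t\in\Theta\}$, where $\Theta\subset R^p$ is open and $t$ is the root under $P_t$.

**B.** $F_n=\sigma(U,Y_1,\ldots,Y_n)$, where $U$ is a randomization. Neither the law of $U$ nor the design rule depends on $t$. Under $P_t$, $Y_k$ has a jointly measurable conditional density $f_k(t;y)$ given $F_{k-1}$, relative to a $\sigma$-finite measure $\nu$. Each closed ball in $\Theta$ has a constant $L\ge1$ such that, for all $s,t$ in the ball, all $k$ and all histories,

$$\int\big(f_k(t;y)^{1/2}-f_k(s;y)^{1/2}\big)^2\,\nu(dy)\le L|t-s|^2. \tag{2.1}$$

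Remarks: The principal example is the *additive family*
$$Y_k=M_0(X_k)-M_0(t)+\varepsilon_k .$$
Here $M_0$ is locally Lipschitz on $\Theta$, and the errors are i.i.d., independent of $U$, with a density $f$ of finite Fisher information. That is, $\sqrt f$ has a square integrable weak gradient. The left side of (2.1) is then at most $|M_0(t)-M_0(s)|^2\int|\nabla\sqrt f|^2$. Condition B also holds for binary responses with success probability $F(X_k-t)$ if $\arcsin\sqrt F$ is Lipschitz, as it is for logits and probits. The estimators below do not use the family.

**Theorem 2.1**

Assume B. For every design there is a set $\Theta_0$ of Hausdorff dimension at most $p-1$ such that, for $\theta\in\Theta\setminus\Theta_0$, $P_\theta$-almost surely

$$\liminf_{n\to\infty}\frac{\lambda_{\min}(V_n)+\log(1+C_n)}{\log n}>0. \tag{2.2}$$

Under A4, (2.2) implies

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}P\big(\lambda_{\min}(V_n)\le c\log n\big)=0. \tag{2.3}$$

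This is the property needed for efficiency. The next two theorems establish it at a prescribed root.

**Theorem 2.2**

Assume B and write $\theta_{n,h}=\theta+h/\sqrt n$. Suppose that, for each $h\in R^p$, $P_{\theta_{n,h}}$ is contiguous to $P_\theta$ on $F_n$. If

$$\lim_{K\to\infty}\ \sup_h\ \limsup_{n\to\infty}P_{\theta_{n,h}}\big(\sqrt n\,|X_n-\theta_{n,h}|>K\big)=0, \tag{2.4}$$

then (2.3) holds.

Contiguity is automatic in the additive family. There the data are a fixed function of $U$ and the i.i.d. vectors $\varepsilon_k-M_0(t)$, whose location model is locally asymptotically normal (van der Vaart, 1998, Theorem 7.2).

**Theorem 2.3**

Assume A1, A2\* and A3. Let the design be (1.2), where $D_n$ is $F_{n-1}$-measurable and converges to a constant matrix $D$. Suppose that all eigenvalues of $DA$ have real part greater than $1/2$ and that $X_n\to\theta$. Then $V_n/\log n$ converges to a positive definite matrix, and

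$$\sum_{k=1}^n|X_k-\theta|=O_P(\sqrt n). \tag{2.5}$$

Remarks: Theorem 2.3 does not require B. Laws of this type are known (Lai and Robbins, 1979; Pelletier, 1998). We include a short proof under the present assumptions so that the Robbins-Monro case is fully covered.

## §3. Least-Squares Estimation

Let the vector $\hat\beta_0$ and the $p\times p$ matrix $\hat\beta_1$ minimize $\sum_{k\le n}|Y_k-\beta_0-\beta_1X_k|^2$. Define

$$\hat\theta=-\hat\beta_1^{-1}\hat\beta_0,\qquad \tilde\varepsilon_k=Y_k-\hat\beta_0-\hat\beta_1X_k,\qquad \hat\Sigma=n^{-1}\sum_{k=1}^n\tilde\varepsilon_k\tilde\varepsilon_k' .$$

An estimator is set equal to zero when its definition fails. We begin with strong consistency.

**Theorem 3.1**

Assume A1, A2\*, A3 and A4, with $O$ in place of $O_P$ in A4(i). Suppose that (2.2) holds, as it does under B for all $\theta\notin\Theta_0$. Then $\hat\beta_1\to A$ and $\hat\theta\to\theta$.

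A set $T$ of positive integers has logarithmic density one if $\sum_{n\in T,\,n\le N}n^{-1}\sim\log N$. The following is our main result.

**Theorem 3.2**

Assume A1-A3 and any one of the following:

(I) A4 and B hold, and $\theta$ lies outside the set $\Theta_0$ of Theorem 2.1;

(II) A4 and the hypotheses of Theorem 2.2 hold;

(III) the hypotheses of Theorem 2.3 hold.

Then:

(a) There is a nonrandom set $T$ of logarithmic density one such that, as $n\to\infty$ in $T$, we have $\hat\beta_1\to_PA$, $\hat\Sigma\to_P\Sigma$ and

$$\sqrt n(\hat\theta-\theta)=-A^{-1}n^{-1/2}S_n+o_P(1)\to_DN(0,\Sigma_2). \tag{3.1}$$

(b) $T$ can be taken to be all positive integers if (2.5) holds, and hence always in case (III).

(c) $T$ can also be taken to be all positive integers if A4(ii) holds, $\xi_n\equiv0$, and
$$X_n-\theta=o\Big(\big(\log n/(n\log\log n)\big)^{1/2}\Big).$$

Remarks: Case (III) with part (b) contains Theorem 3.2 of Frees and Ruppert (1986). In cases (I) and (II) the design need not satisfy any recursion, and neither $\sqrt n(X_n-\theta)$ nor $V_n/\log n$ need converge. Along $T$,
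$$n(\hat\theta-\theta)'\hat\beta_1'\hat\Sigma^{-1}\hat\beta_1(\hat\theta-\theta)\to_D\chi_p^2 .$$
Thus a confidence ellipsoid can be formed without knowing how the design points were chosen.

**Corollary 3.1**

In the additive family, let the errors have mean zero and finite covariance, and let $M_0$ be differentiable on $\Theta$ with nonsingular derivative. Consider any design for which $\sup_nE_t|\sqrt n(X_n-t)|^q$ is locally bounded in $t$, for some $q>2$. Then (3.1) holds at every $\theta\in\Theta$, along all sample sizes.

For nonnormal errors $\Sigma_2$ can be improved. Fabian (1973) did this by estimating the error density during the experiment. Frees and Ruppert suggested that one estimate at the end might suffice. We verify this with a one-step adaptive estimator in the manner of Stone (1975) and Bickel (1982). The score is estimated by integration by parts, as in Cox (1985) and Newey (1988).

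Fix a sequence $\{t_j\}$ dense in $R^p$ with $|t_j|\le j$. Let $m=\lceil\log n\rceil$ and $g(y)=(\sin t_1'y,\ldots,\sin t_m'y)'$, with $m\times p$ derivative $\dot g$. Put

$$\hat\Psi=n^{-1}\sum_{k=1}^ng(\tilde\varepsilon_k)g(\tilde\varepsilon_k)'+m^{-1}I,\qquad \hat\Lambda=n^{-1}\sum_{k=1}^n\dot g(\tilde\varepsilon_k),\qquad \hat J=\hat\Lambda'\hat\Psi^{-1}\hat\Lambda,$$

$$\tilde\theta=\hat\theta-\hat\beta_1^{-1}\hat J^{-1}\hat\Lambda'\hat\Psi^{-1}\,n^{-1}\sum_{k=1}^ng(\tilde\varepsilon_k).$$

**Theorem 3.3**

Assume the hypotheses of Theorem 3.2 and $\xi_n\equiv0$. Suppose that $\varepsilon_n$ is independent of $F_{n-1}$ and has a fixed density $f$, with $f(-y)=f(y)$ and finite Fisher information matrix $J$. Then $T$ can be chosen as in Theorem 3.2(a)-(c) so that, along $T$, $\hat J\to_PJ$ and

$$\sqrt n(\tilde\theta-\theta)\to_DN\big(0,A^{-1}J^{-1}(A^{-1})'\big).$$

Remarks: We have $J^{-1}\le\Sigma$, with equality only for normal errors. The limit is the information bound for the additive family when both $M_0$ and $f$ are known.

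**Theorem 3.4**

Let $Y_k=X_k-\theta+\varepsilon_k$ with i.i.d. errors, which are $N(0,I)$ in (a)-(c). For each statement below there is a design with the stated properties.

(a) For any given $p$, A4 and (2.5) hold at every $\theta$. Yet on the hyperplane $\theta_1=0$ no subsequence of $\sqrt n(\hat\theta-\theta)$ has the limit $N(0,\Sigma_2)$.

(b) For $p=1$ and every $\theta$, $C_n=O(\log n)$ and $X_n-\theta=O((\log n/n)^{1/2})$. Yet $\sqrt n(\hat\theta-\theta)\to_DN(0,4/3)$ along a subsequence.

(c) For $p=1$, a given $\kappa\in(0,1)$ and every $\theta$, $X_n-\theta=O(n^{(\kappa-1)/2})$, so that $C_n=O(n^\kappa)$. Yet
$$\sqrt n(\hat\theta-\theta)\to_DN\big(0,(1+\kappa)^2/(1-\kappa)^2\big).$$

(d) For $p=1$, errors uniform on $[-1,1]$ and every $\theta$, A4 and (2.5) hold. Yet no subsequence of $\sqrt n(\hat\theta-\theta)$ has the limit $N(0,\Sigma_2)$.

Thus in case (I) the dimension $p-1$ is best possible, the set $T$ cannot be dispensed with, no power of $n$ is admissible as a cost, and condition B cannot be dropped.

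## §4. Proof of Section 2 Results

We use the following martingale facts here and in §5.

**M1** (Chow's (1965) convergence theorem and Kronecker's lemma). Let $\zeta_k$ be martingale differences with $\sup_kE(|\zeta_k|^q|F_{k-1})<\infty$ for some $q\in(1,2]$, and let $v_k$ be predictable. Then $\sum_{k\le n}v_k\zeta_k=o(\sum_{k\le n}|v_k|^q)+O(1)$.

**M2** (Wei, 1985, Lemma 2). Under A2\*, $S_n=O((n\log\log n)^{1/2})$.

**M3** (Lenglart, 1977). Let $W_n\ge0$ be adapted, with $W_0=0$ and $E(W_n|F_{n-1})\le W_{n-1}+\alpha_n$, where $\alpha_n\ge0$ is predictable. Then $P(W_n>a)\le b/a+P(\sum_{k\le n}\alpha_k>b)$ for all $a,b>0$.

**M4** (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23). Under A2, $n^{-1/2}S_n\to_DN(0,\Sigma)$ and $n^{-1}\sum_{k\le n}\varepsilon_k\varepsilon_k'\to_P\Sigma$.

For $a,b\ge0$ and unit vectors $u,v$ of a real Hilbert space,

$$|au-bv|^2=(a-b)^2+ab|u-v|^2. \tag{4.1}$$

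Apply this successively to the square roots of the conditional densities. It shows that the squared Hellinger distance between $P_t$ and $P_s$ on $F_n$ is at most $Ln|t-s|^2$. Hence, within a ball where (2.1) holds,

$$|P_t(F)-P_s(F)|\le (Ln)^{1/2}|t-s|,\qquad F\in F_n. \tag{4.2}$$

The following lemma is an exponential relative of the van Trees inequality (see Gill and Levit, 1995).

**Lemma 4.1**

Let $\{P_s:-4r\le s\le4r\}$ be a one-parameter family as in B, satisfying (2.1) throughout. Let $T_k$ be real, $F_{k-1}$-measurable and free of $s$. For each $c\in(0,1/2)$ there are $\lambda$ and $K$, depending only on $c$, $L$ and $r$, such that

$$\int_{-2r}^{2r}E_s\exp\Big(-\lambda\sum_{k=1}^n(T_k-s)^2\Big)ds\le Kn^{-c}.$$

Proof:

Choose an integer $R\ge1$ with $6\pi(4R)^{2c}\le R$, and put $\lambda=RL$. Extend the family to all real $s$ by keeping it constant beyond $\pm4r$. This preserves (2.1). Fix a Lipschitz function $\phi\ge0$ with compact support which equals one on $[-2r,2r]$. Define

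$$g_k(s)=e^{-\lambda(T_k-s)^2/2},\qquad Z_n=\int\phi(s)^2\,E_s\prod_{k\le n}g_k(s)^2\,ds .$$

The sequence $Z_n$ is nonincreasing, and it suffices to bound it.

For a function $\psi\ge0$ of $s$ and $(U,Y_1,\ldots,Y_k)$, let $\|\psi\|$ be its $L^2$ norm for the product of Lebesgue measure, the law of $U$ and $\nu^k$. Put
$$\mathcal E(\psi)=\sup_{h\ne0}h^{-2}\|\psi(\cdot+h)-\psi\|^2,$$
where the shift is in $s$.

Let $\psi$ depend only on $s$ and the data before time $k$. By (4.1), (2.1) and the Cauchy-Schwarz inequality,
$$\mathcal E(\psi f_k^{1/2})\le\mathcal E(\psi)+L\|\psi\|^2 .$$
As a function of $s$, the unit vector $(g_k,(1-g_k^2)^{1/2})$ has squared speed $\lambda v/(e^v-1)\le\lambda$, where $v=\lambda(T_k-s)^2$. Applying (4.1) and discarding the second coordinate gives
$$\mathcal E(\psi g_k)\le\mathcal E(\psi)+\lambda\|\psi\|^2 .$$

Now let $m<n$ and $\psi=\phi\prod_{k\le m}g_k\prod_{k\le n}f_k^{1/2}$. Then $\|\psi\|^2=Z_m$. Inserting the factors in order of time, we obtain

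$$\mathcal E(\psi)\le\mathcal E(\phi)+(\lambda+L)\sum_{k=0}^{m-1}Z_k+L(n-m)Z_m .$$

By Plancherel's theorem and Fatou's lemma, for almost all data $\psi$ has a weak derivative in $s$, and $\|\partial_s\psi\|^2\le\mathcal E(\psi)$. For such data,
$$\operatorname*{ess\,sup}_s\psi^2\le\int|\psi\,\partial_s\psi|\,ds,\qquad \int\prod_{m<k\le n}g_k^2\,ds\le\Big(\frac{\pi}{\lambda(n-m)}\Big)^{1/2}.$$
Multiplying these bounds and integrating over the data gives $Z_n^2\le\pi Z_m\mathcal E(\psi)/(\lambda(n-m))$. With $n=(R+1)m$ this yields

$$Z_{(R+1)m}^2\le\frac{\pi Z_m}{R}\Big(\frac{\mathcal E(\phi)}m+\frac2m\sum_{k=0}^{m-1}Z_k+Z_m\Big). \tag{4.3}$$

We show by induction that $Z_n\le K(n+1)^{-c}$, where $K=\max\{\mathcal E(\phi),(R+1)Z_0\}$. This is clear for $n\le R$. Otherwise let $m=\lfloor n/(R+1)\rfloor$, so that $1\le m<n$ and $n+1\le4Rm$. The three terms in parentheses in (4.3) are at most $Km^{-c}$, $4Km^{-c}$ and $Km^{-c}$. Therefore
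$$Z_n^2\le6\pi R^{-1}K^2m^{-2c}\le K^2(n+1)^{-2c}.\qquad ∎$$

**Proof of Theorem 2.1:** Let $\Theta_0$ be the set of $\theta$ for which (2.2) fails with positive probability. Let $B_r$ be a ball of radius $r$ such that the closed concentric ball $B_{5r}$ lies in $\Theta$. Countably many such balls cover $\Theta$. It is therefore enough to show that $\Theta_0\cap B_r$ has zero $d$-dimensional Hausdorff measure for each $d\in(p-1,p)$.

Choose $c\in((p-d)/2,1/2)$ and take $\lambda$ from Lemma 4.1. For a unit vector $u$, apply the lemma on each line $\{w+su\}$ meeting $B_{2r}$, where $w$ is the point of the line nearest the center and $T_k=u'(X_k-w)$. Fubini's theorem gives, uniformly in $u$,

$$\int_{B_{2r}}E_t\,e^{-\lambda u'V_n(t)u}\,dt\le Kn^{-c}.$$

Let $\delta>0$, and let $\mathcal U_n$ be an $n^{-\delta/2}$-net of the unit sphere with at most $3^pn^{p\delta/2}$ points. The function $\Phi_n(t)=\sum_{u\in\mathcal U_n}E_t\,e^{-\lambda u'V_n(t)u}$ then satisfies

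$$\int_{B_{2r}}\Phi_n(t)\,dt\le Kn^{p\delta/2-c}. \tag{4.4}$$

Define $\rho_n=L^{-1/2}n^{-1/2-\delta}$ and
$$\Omega_n(\theta)=\{C_n(\theta)\le n^\delta,\ \lambda_{\min}(V_n(\theta))\le\delta\log n\},\qquad \Theta_n=\{\theta\in B_r:P_\theta(\Omega_n(\theta))>2n^{-\delta}\}.$$
Take $n$ so large that $\rho_n\le r$. Let $\theta\in\Theta_n$ and $|t-\theta|\le\rho_n$. By (4.2), $P_t(\Omega_n(\theta))\ge n^{-\delta}$.

On $\Omega_n(\theta)$, let $u\in\mathcal U_n$ be nearest to a unit eigenvector for $\lambda_{\min}(V_n(\theta))$. The triangle inequality gives
$$(u'V_n(t)u)^{1/2}\le(\delta\log n)^{1/2}+n^{-\delta/2}C_n(\theta)^{1/2}+\sqrt n\rho_n\le(\delta\log n)^{1/2}+2 .$$
Thus $\Phi_n(t)\ge e^{-8\lambda}n^{-(2\lambda+1)\delta}$.

Take a maximal subset of $\Theta_n$ whose points are more than $2\rho_n$ apart. The balls of radius $\rho_n$ about these points are disjoint. By (4.4), their number $\kappa_n$ satisfies

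$$\kappa_n\rho_n^d\le Kn^{(p-d)(1/2+\delta)-c+(2\lambda+1+p/2)\delta}.$$

Fix $\delta$ so small that the exponent is negative. The balls of radius $2\rho_n$ cover $\Theta_n$, and $\kappa_n\rho_n^d$ is summable over $n=2^j$. Hence $\limsup_j\Theta_{2^j}$ has zero $d$-dimensional measure.

For any other $\theta\in B_r$, the Borel-Cantelli lemma shows that only finitely many of the events $\Omega_{2^j}(\theta)$ occur. The numerator in (2.2) is nondecreasing in $n$, so the lower limit is at least $\delta$. ∎

**Proof of Theorem 2.2:** Fix $\alpha>0$ and choose $K$ so that the supremum in (2.4) is less than $\alpha$. Let $\iota_1,\ldots,\iota_p$ be the coordinate vectors, $b=(K+1)\sqrt p$, and
$$B_{ki}=\{|\sqrt k(X_k-\theta)-b\iota_i|\le K\}.$$
Every unit vector $u$ has a coordinate with $|u_i|\ge p^{-1/2}$. For that $i$, $|u'(X_k-\theta)|\ge k^{-1/2}$ on $B_{ki}$. Consequently

$$\lambda_{\min}(V_n)\ge\min_i\sum_{k\le n}k^{-1}1(B_{ki}). \tag{4.5}$$

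Fix $i$, write $B_k=B_{ki}$, and let $P^k$ be the law at $\theta+b\iota_i/\sqrt k$. For large $k$, $P^k(B_k)\ge1-\alpha$. By contiguity there is $c>0$ such that, for large $k$ and $F\in F_k$, $P_\theta(F)\le c$ implies $P^k(F)\le\alpha$.

Choose $\delta\in(0,1)$ with $b(L\delta)^{1/2}\le\alpha$, and put $\pi_k=P_\theta(B_k|F_{\lfloor\delta k\rfloor})$. Since $P_\theta(B_k,\ \pi_k\le c)\le c$, we have $P^k(\pi_k\le c)\le2\alpha$ for large $k$. By (4.2) at time $\lfloor\delta k\rfloor$, $P_\theta(\pi_k\le c)\le3\alpha$. Markov's inequality, applied to $\sum k^{-1}1\{\pi_k\le c\}$, now gives
$$\limsup_nP_\theta\Big(\sum_{k\le n}\pi_k/k<(c/2)\log n\Big)\le6\alpha .$$

The bounded centered variables $1(B_k)-\pi_k$ and $1(B_l)-\pi_l$ are uncorrelated when $k\le\delta l$. Hence $\sum_{k\le n}(1(B_k)-\pi_k)/k$ has variance $O(\log n)$. Take the smallest $c$ over $i$. Then (4.5) gives
$$\limsup_nP_\theta\big(\lambda_{\min}(V_n)\le(c/3)\log n\big)\le6p\alpha.\qquad ∎$$

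**Proof of Theorem 2.3:** Put $x_n=X_n-\theta$ and $\Gamma=DA-I/2$. By A1 and A3,
$$D_nY_n=DAx_n+\rho_n+D_n\varepsilon_n,\qquad \rho_n=o(|x_n|+n^{-1/2}).$$
From (1.2),
$$nx_{n+1}x_{n+1}'-(n-1)x_nx_n'=x_nx_n'-D_nY_nx_n'-x_nY_n'D_n'+n^{-1}D_nY_nY_n'D_n' .$$
We sum this identity. We have $\sum\rho_kx_k'=o(C_n+\log n)$. By M1, $\sum D_k\varepsilon_kx_k'=o(C_n)+O(1)$ and
$$\sum_{k\le n} k^{-1}D_k\varepsilon_k\varepsilon_k'D_k'=(D\Sigma D'+o(1))\log n .$$
Since $Y_k-\varepsilon_k\to0$, the last relation also holds with $Y_k$ in place of $\varepsilon_k$. Therefore

$$nx_{n+1}x_{n+1}'+\Gamma V_n+V_n\Gamma'=D\Sigma D'\log n+o(C_n+\log n). \tag{4.6}$$

Let $H$ be the positive definite solution of $\Gamma'H+H\Gamma=I$. Put $q_n=x_n'Hx_n$ and $c=\operatorname{trace}(HD\Sigma D')$. Multiplying (4.6) by $H$ and taking traces shows first that $C_n=O(\log n)$, and then that
$$y_n:=c\log n-C_n=nq_{n+1}+o(\log n).$$
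Also $y_{n+1}-y_n\le c/n-|x_{n+1}|^2$. Fix $\delta>0$ and let $n$ be large. If $y_n>\delta\log n$, these two relations force $y_{n+1}<y_n$. Otherwise $y_{n+1}\le\delta\log n+c$. Thus $\limsup y_n/\log n\le0$, and so $nq_{n+1}=o(\log n)$. Solving (4.6) now gives
$$V_n/\log n\to\int_0^\infty e^{-s\Gamma}D\Sigma D'e^{-s\Gamma'}ds,$$
which is positive definite because $D$ is nonsingular.

To prove (2.5), put $b=1+1/(2|H|)$ and fix $K_0>|D|+\operatorname{trace}\Sigma$ and an integer $m\ge b$. Let $\tau$ be the first $n\ge m$ at which one of the inequalities
$$|D_n|\le K_0,\quad E(|\varepsilon_n|^2|F_{n-1})\le K_0,\quad |x_n|\le1,\quad |\rho_n|\le\frac{|x_n|+n^{-1/2}}{6|H|}$$
fails. Then $P(\tau=\infty)\to1$ as $m\to\infty$. Since $2x'HDAx=|x|^2+x'Hx$, for $m\le n<\tau$ we have

$$q_{n+1}\le(1-b/n)q_n-2n^{-1}x_n'HD_n\varepsilon_n+Kn^{-2}(1+|\varepsilon_n|^2).$$

Consider the larger event that $\tau\ge n$ and the first three inequalities hold at $n$. It belongs to $F_{n-1}$. On it the right side is nonnegative, since it bounds the value $q_{n+1}$ would have if $\rho_n$ were zero.

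Integrating over this event shows that $\bar q_n=E(q_n1\{\tau\ge n\})$ is finite for $n>m$ and satisfies $\bar q_{n+1}\le(1-b/n)\bar q_n+Kn^{-2}$. As $b>1$, induction gives $\bar q_n=O(1/n)$. Hence $E(1\{\tau=\infty\}\sum_{m<k\le n}|x_k|)=O(\sqrt n)$, and (2.5) follows. ∎

## §5. Proof of Section 3 Results

Put
$$x_k=X_k-\theta,\qquad r_k=M(X_k)-Ax_k+\xi_k,\qquad e_k=r_k+\varepsilon_k .$$
The regression of $e_k$ on $(1,x_k)$ has intercept $\hat\mu=\hat\beta_0+\hat\beta_1\theta$ and slope $\hat\beta_1-A$. Moreover $\hat\theta-\theta=-\hat\beta_1^{-1}\hat\mu$.

This regression is computed one response coordinate at a time. In Lemmas 5.1-5.3 and the proofs of Theorems 3.1 and 3.2, we therefore let $r_k$, $\varepsilon_k$, $e_k$, $S_n$ and $\hat\mu$ denote a fixed coordinate. Write $\sigma_k^2=E(\varepsilon_k^2|F_{k-1})$, so that $\sigma^2=\sup_k\sigma_k^2<\infty$. Define

$$G_n=I+V_n,\quad \ell_n=\log\det G_n,\quad d_n=x_n'G_n^{-1}x_n,\quad s_n=\sum_{k\le n}x_k,\quad h_n=n^{-1}s_n'G_n^{-1}s_n .$$

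For a real sequence $y$, let $u_n(y)=\sum_{k\le n}x_ky_k$ and $\hat y_k=x_k'G_{k-1}^{-1}u_{k-1}(y)$. Taking for $y$ the constant sequence $1$, define the predictable variables
$$a_k=(1-d_k)^{1/2}(1-\hat1_k),\qquad w_k=(1-d_k)(1-\hat1_k).$$

The first lemma is purely algebraic.

**Lemma 5.1**

We have $0\le d_k<1$ and $\sum_{m<k\le n}d_k\le\ell_n-\ell_m$. For all real sequences $y$, $z$ and $v$,

$$\sum_{k\le n}y_kz_k-u_n(y)'G_n^{-1}u_n(z)=\sum_{k\le n}(1-d_k)(y_k-\hat y_k)(z_k-\hat z_k), \tag{5.1}$$

$$(1-w_k)^2\le kd_k,\qquad \sum_{n\le N}h_n^2/n\le8\ell_N, \tag{5.2}$$

$$\sum_{n\le N}n^{-2}\Big(\sum_{k\le n}a_kv_k\Big)^2\le6\sum_{k\le N}v_k^2 . \tag{5.3}$$

Proof:

The first assertions follow from $1-d_k=\det G_{k-1}/\det G_k$. The rank-one inversion formula gives
$$G_k^{-1}=G_{k-1}^{-1}-(1-d_k)G_{k-1}^{-1}x_kx_k'G_{k-1}^{-1},\qquad G_k^{-1}x_k=(1-d_k)G_{k-1}^{-1}x_k .$$
Hence the increment of $u_k(y)'G_k^{-1}u_k(z)$ at step $k$ is
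$$d_ky_kz_k+(1-d_k)(y_k\hat z_k+\hat y_kz_k-\hat y_k\hat z_k).$$
This proves (5.1). With $y=z=1$ it gives $\sum_{k\le n}a_k^2=n(1-h_n)$, so $0\le h_n\le1$.

Next, $1-w_k=d_k+(1-d_k)\hat1_k=x_k'G_k^{-1}s_k$. Thus $(1-w_k)^2\le kh_kd_k\le kd_k$. Since $w_k^2\le a_k^2$,
$$nh_n\le\sum_{k\le n}(1-w_k^2)\le2\sum_{k\le n}(1-w_k).$$
It follows that $h_n^2\le4n^{-1}\sum_{k\le n}kd_k$. Summing and using $\sum_{n\ge k}n^{-2}\le2/k$ proves (5.2).

Finally, the partial sums of $a_k^2$ are at most $n$, so partial summation gives $\sum_{k\le n}a_k^2k^{-1/2}\le2\sqrt n$. As in the proof of Hardy's inequality,
$$\Big(\sum_{k\le n}a_kv_k\Big)^2\le2\sqrt n\sum_{k\le n}k^{1/2}v_k^2 .$$
Now use $\sum_{n\ge k}n^{-3/2}\le3k^{-1/2}$ to obtain (5.3). ∎

Define
$$Q_n=u_n(\varepsilon)'G_n^{-1}u_n(\varepsilon),\qquad R_n=\sum_{k\le n}(1-d_k)\hat\varepsilon_k^2,\qquad N_n=\sum_{k\le n}(w_k-1)\varepsilon_k .$$
With $y=z=\varepsilon$, (5.1) becomes the recursion of Lai and Wei (1982),

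$$Q_n+R_n=\sum_{k\le n}d_k\varepsilon_k^2+2\sum_{k\le n}(1-d_k)\hat\varepsilon_k\varepsilon_k. \tag{5.4}$$

**Lemma 5.2**

Assume A2 and let $b_n>0$ be nonrandom. If $\ell_n=o_P(b_n)$, then
$$Q_n+R_n+\sum_{k\le n}N_k^2/k^2=o_P(b_n).$$
The same implication holds with $O_P$ in place of $o_P$.

Proof:

By (5.4), the $n$th increment of $Q_n+R_n$ has conditional mean $d_n\sigma_n^2$. The process
$$W_n=\frac{N_n^2}{n}+\sum_{k<n}\frac{N_k^2}{k(k+1)}$$
dominates $\frac12\sum_{k\le n}N_k^2/k^2$. Its $n$th increment has conditional mean $(1-w_n)^2\sigma_n^2/n$, which is at most $d_n\sigma_n^2$ by (5.2). Since $\sum_{k\le n}d_k\sigma_k^2\le\sigma^2\ell_n$, the result follows from M3. ∎

The effect of the unknown slope on the intercept is measured by

$$\Delta_n=h_n+n^{-1/2}\Big|\sum_{k\le n}r_k-s_n'G_n^{-1}u_n(e)\Big| .$$

**Lemma 5.3**

Assume A1-A4. Then

$$\ell_n+\sum_{k\le n}r_k^2+u_n(e)'G_n^{-1}u_n(e)=o_P(\log n), \tag{5.5}$$

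$$\sum_{k\le n}\Delta_k^2/k=o_P(\log n). \tag{5.6}$$

Proof:

We have $\ell_n\le p\log(1+C_n)$ and $\sum_{k\le n}|\xi_k|^2=o(\log n)$. Under A4(i),
$$\sum_{k\le n}|M(X_k)-Ax_k|^2=o(C_n)+O(1).$$
Under A4(ii) this series converges, because the terms with $2^j<k\le2^{j+1}$ contribute $O(2^{-2a\eta j}C_{2^{j+1}})$. This accounts for the first two terms of (5.5). By (5.1) with $y=z=r$,

$$u_n(e)'G_n^{-1}u_n(e)\le2Q_n+2\sum_{k\le n}r_k^2, \tag{5.7}$$

and Lemma 5.2 completes the proof of (5.5).

Now take $y=1$ and $z=e$ in (5.1) and subtract $S_n$. This gives
$$\sum_{k\le n}r_k-s_n'G_n^{-1}u_n(e)=N_n+\sum_{k\le n}a_kv_k,\qquad v_k=(1-d_k)^{1/2}(r_k-\hat r_k-\hat\varepsilon_k).$$
By (5.1) with $y=z=r$ again, $\sum_{k\le n}v_k^2\le2\sum_{k\le n}r_k^2+2R_n$. Thus (5.6) follows from (5.2), (5.3) and Lemma 5.2. ∎

**Proof of Theorem 3.1:** The first part of the preceding proof now gives $\ell_n+\sum_{k\le n}r_k^2=o(\log n)$ almost surely. By (2.2) and A4, $\liminf\lambda_{\min}(V_n)/\log n>0$.

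By M1, the right side of (5.4) equals $\sum_{k\le n}d_k\sigma_k^2+o(\ell_n+R_n)+O(1)$. Hence $Q_n+R_n=O(1+\ell_n)$.

Mark with a star the quantities formed from the regressors $(1,x_k')'$ in place of $x_k$. Then
$$\ell_n^*=\ell_n+\log(1+n(1-h_n))=O(\log n),$$
and the same argument gives

$$Q_n^*+R_n^*=\sum_{k\le n}d_k^*\sigma_k^2+o(\log n). \tag{5.8}$$

Let $m=m(n)$ be the last index not exceeding $n$ with $h_m\le1/4$, or zero if there is none. By (5.2), $\sum_{m<k\le n}k^{-1}\le128\ell_n$. Thus $m=n^{1-o(1)}$ and $\ell_n^*-\ell_m^*=o(\log n)$. Since $h_m\le1/4$, the Cauchy-Schwarz inequality gives
$$G_m^*\ge\tfrac12\begin{pmatrix}m&0\\0&G_m\end{pmatrix}.$$
It follows that $\liminf\lambda_{\min}(G_n^*)/\log n>0$. With M2, it also follows that
$$Q_m^*\le2S_m^2/m+2Q_m=o(\log n).$$
Subtract (5.8) at $m$ from (5.8) at $n$. Since $R_n^*$ is nondecreasing,
$$Q_n^*\le Q_m^*+\sigma^2(\ell_n^*-\ell_m^*)+o(\log n)=o(\log n).$$

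The coefficient vector in the regression of $e_k$ on $(1,x_k)$ is $(G_n^*-I)^{-1}u_n^*(e)$. By the starred form of (5.7), its squared length is eventually at most
$$8\Big(Q_n^*+\sum_{k\le n}r_k^2\Big)\Big/\lambda_{\min}(G_n^*)\to0 .$$
So $\hat\mu\to0$ and $\hat\beta_1\to A$. ∎

**Proof of Theorem 3.2:** By Theorems 2.1-2.3, both A4 and (2.3) hold in all three cases. We first find a set $T$ along which $\Delta_n\to_P0$ for every coordinate.

For (a), (5.6) and bounded convergence show that the numbers $E\min(1,\Delta_n^2)$ have logarithmic mean zero. A nonnegative sequence with logarithmic mean zero tends to zero along a set of logarithmic density one. Let $T$ be the intersection of these sets over the $p$ coordinates.

For (b) and (c) we use the inequalities
$$h_n\le\frac{|s_n|^2}{n\lambda_{\min}(V_n)},\qquad n^{-1}\big(s_n'G_n^{-1}u_n(e)\big)^2\le h_n\,u_n(e)'G_n^{-1}u_n(e).$$
In (b), (2.3) and (2.5) give $h_n=O_P(1/\log n)$. Also $\sum_{k\le n}|r_k|=o_P(\sqrt n)$, because $r_k=o(|x_k|+k^{-1/2})$. With (5.5), $\Delta_n\to_P0$.

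In (c), $h_n=o_P(1/\log\log n)$ and $\ell_n=O(\log\log n)$. Further, $\sum r_k^2<\infty$, which implies $\sum_{k\le n}|r_k|=o(\sqrt n)$. By (5.7) and Lemma 5.2, $u_n(e)'G_n^{-1}u_n(e)=O_P(\log\log n)$. Again $\Delta_n\to_P0$.

Now let $n\to\infty$ in $T$ and write $u=u_n(e)$. With probability tending to one, $V_n\ge I$, and so $V_n^{-1}\le2G_n^{-1}$. By (2.3) and (5.5),
$$s_n'V_n^{-1}s_n=o_P(n),\qquad V_n^{-1}s_n=o_P(\sqrt n),\qquad V_n^{-1}u=o_P(1).$$
Since $V_n^{-1}-G_n^{-1}=G_n^{-1}V_n^{-1}$ and $|G_n^{-1}s_n|\le\sqrt n$, we also have $s_n'(V_n^{-1}-G_n^{-1})u=o_P(\sqrt n)$. The normal equations give

$$(n-s_n'V_n^{-1}s_n)\hat\mu=S_n+\sum_{k\le n}r_k-s_n'V_n^{-1}u=S_n+o_P(\sqrt n).$$

Thus $\sqrt n\hat\mu=n^{-1/2}S_n+o_P(1)$. The slope error is $V_n^{-1}u-\hat\mu V_n^{-1}s_n=o_P(1)$. Collecting coordinates and using M4, we obtain $\hat\beta_1\to_PA$ and (3.1).

In each coordinate, the fitted values of $e_k$ have sum of squares
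$$u'V_n^{-1}u+(n-s_n'V_n^{-1}s_n)\hat\mu^2=o_P(\log n).$$
Returning to vector notation, we conclude that

$$\delta_k:=\tilde\varepsilon_k-\varepsilon_k=r_k-\hat\mu-(\hat\beta_1-A)x_k\quad\text{satisfies}\quad\sum_{k\le n}|\delta_k|^2=o_P(\log n). \tag{5.9}$$

This and M4 give $\hat\Sigma\to_P\Sigma$. ∎

**Proof of Corollary 3.1:** The moment bound gives (2.4) by Markov's inequality, and $X_n\to\theta$ by the Borel-Cantelli lemma. It also gives $EC_n=O(\log n)$ and $E\sum_{k\le n}|x_k|=O(\sqrt n)$. Apply case (II) of Theorem 3.2(b). ∎

**Proof of Theorem 3.3:** Use the set $T$ constructed above. Let $\varphi=-\nabla f/f$, an odd function, and put
$$\Psi=Eg(\varepsilon_1)g(\varepsilon_1)'+m^{-1}I,\qquad \Lambda=E\dot g(\varepsilon_1)=Eg(\varepsilon_1)\varphi(\varepsilon_1)',\qquad \varphi_m=\Lambda'\Psi^{-1}g .$$
The $i$th coordinate of $\varphi_m$ is $b'g$, where $b$ minimizes $\int(\varphi^{(i)}-b'g)^2f+|b|^2/m$.

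By uniqueness of Fourier transforms, the functions $\sin t_j'y$ span a dense subspace of the odd functions in $L^2(f)$. The minimum therefore tends to zero. Hence $\varphi_m\to\varphi$ in $L^2(f)$, and $\Lambda'\Psi^{-1}\Lambda=\int\varphi_m\varphi'f\to J$. Both functions have mean zero by symmetry, so
$$n^{-1/2}\sum_{k\le n}(\varphi_m-\varphi)(\varepsilon_k)\to_P0 .$$

The function $g$, its first two derivatives, $\Psi^{-1}$ and $\hat\Psi^{-1}$ are all bounded by powers of $m$. By Chebyshev's inequality and (5.9), $\hat\Lambda-\Lambda$ and $\hat\Lambda'\hat\Psi^{-1}-\Lambda'\Psi^{-1}$ are $o_P(n^{-1/3})$. In particular $\hat J\to_PJ$. Taylor's theorem and (5.9) give

$$\sum_{k\le n} g(\tilde\varepsilon_k)=\sum_{k\le n} g(\varepsilon_k)+\Lambda\sum_{k\le n}\delta_k+\sum_{k\le n}(\dot g(\varepsilon_k)-\Lambda)\delta_k+o_P(n^{1/4}).$$

The residuals sum to zero, so $\sum\delta_k=-S_n$.

By (5.9), the third sum on the right is a combination, with $O_P(1)$ coefficients, of the columns of a bounded number of martingales $\sum_k(\dot g(\varepsilon_k)-\Lambda)v_k$. Here $v_k$ is $n^{-1/2}$ or a coordinate of $r_k$ or $x_k$. In each case $v_k$ is predictable and $\sum_{k\le n}v_k^2=o_P(n^{1/4})$. Applying M3 to the squared norms shows that the third sum is $o_P(n^{1/4})$.

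Since $n^{-1/2}(\sum g(\varepsilon_k)-\Lambda S_n)$ is bounded in probability by a power of $m$, we obtain

$$\hat\Lambda'\hat\Psi^{-1}n^{-1/2}\sum_{k\le n} g(\tilde\varepsilon_k)=n^{-1/2}\sum_{k\le n}\varphi(\varepsilon_k)-Jn^{-1/2}S_n+o_P(1).$$

Combining this with (3.1) gives
$$\sqrt n(\tilde\theta-\theta)=-A^{-1}J^{-1}n^{-1/2}\sum_{k\le n}\varphi(\varepsilon_k)+o_P(1),$$
and the central limit theorem completes the proof. ∎

**Proof of Theorem 3.4:** The vectors $X_j-Y_j=\theta-\varepsilon_j$ are observable. Let $\tilde X_k$ be the mean of the first $k-1$ of them, with $\tilde X_1=0$, and put $z_k=\tilde X_k-\theta$. This sequence satisfies the Robbins-Monro recursion with $D=A=I$. By Theorem 2.3 and its proof, and by M2,
$$\sum_{k\le n}z_kz_k'\sim I\log n,\qquad \sum_{k\le n}|z_k|=O_P(\sqrt n),\qquad z_n=O((\log\log n/n)^{1/2}).$$

(a) Take $X_1=\iota_1$. For $k\ge2$, compute $\tilde X_k$ without the first observation, starting from $\tilde X_2=0$. Obtain $X_k$ from it by resetting the first coordinate to zero whenever its absolute value is at most $Kk^{-1/4}$. For every $\theta$, eventually $|X_k-\theta|\le|z_k|$. So A4 and (2.5) hold.

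Let $\theta_1=0$. For large $K$, the event $\Omega$ that the coordinate is reset for all $k\ge2$ has positive probability. It is independent of $\varepsilon_1$. On $\Omega$ the first regressor is the indicator of $k=1$, so the first observation is fitted exactly. The remaining coefficients come from observations $2,\ldots,n$ and the other $p-1$ regressors, to which the proof of Theorem 3.2(b) applies. On $\Omega$, therefore,
$$\sqrt n\hat\mu=n^{-1/2}S_n+o_P(1),\qquad \hat\beta_1\to_PI+\varepsilon_1\iota_1' .$$
The first coordinate of $\sqrt n(\hat\theta-\theta)$ is then $-n^{-1/2}S_{n1}/(1+\varepsilon_{11})+o_P(1)$. Now $n^{-1/2}S_n$ is asymptotically independent of $(1(\Omega),\varepsilon_1)$. Hence, for some $c>0$ and all $y\ge1$,
$$\liminf_nP(\sqrt n|\hat\theta-\theta|>y)\ge c/y .$$
This excludes a normal limit along any subsequence.

(b), (c) Take $X_k=\tilde X_k+c_k$. For (b), let $n_j=2^{j!}$, put $c_k=(2\log n_j/n_j)^{1/2}$ when $n_j/2<k\le n_j$ and $c_k=0$ otherwise, and let $n$ run through the $n_j$. For (c), put $c_k=k^{(\kappa-1)/2}$. The asserted rates and costs are immediate.

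Use bars for averages over $k\le n$, and put
$$v_k=z_k+c_k-\bar c,\qquad b_n=\log n+\sum_{k\le n}(c_k-\bar c)^2 .$$
The cross term $\sum z_k(c_k-\bar c)$ is $o_P(b_n)$. In (b) this holds because its mean absolute value is $O((\log n)^{1/2})$, and in (c) by the Cauchy-Schwarz inequality. Thus $\sum v_k^2/b_n\to_P1$. Moreover $\max_k|v_k|=O(1)$ and $\sum v_k=O_P(\sqrt n)$.

By the martingale central limit theorem, $n^{-1/2}S_n$ and $b_n^{-1/2}\sum v_k\varepsilon_k$ converge jointly to independent standard normals. Since $x_k-\bar x=v_k-\bar z$, the second of these differs from $b_n^{1/2}(\hat\beta_1-1)$ by $o_P(1)$. Finally,
$$\hat\theta-\theta=-\bar\varepsilon+(1-\hat\beta_1^{-1})(\bar c+\bar z+\bar\varepsilon).$$
So $\sqrt n(\hat\theta-\theta)\to_DN(0,1+q)$, where $q=\lim n\bar c^2/b_n$.

In (b), $\sum c_k^2\sim\log n$ and $n\bar c^2\sim\frac12\log n$, so $q=1/3$. In (c), $\sum c_k^2\sim n^\kappa/\kappa$ and $n\bar c^2\sim4n^\kappa/(1+\kappa)^2$, so $q=4\kappa/(1-\kappa)^2$.

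(d) Let $X_1=0$, and let $X_k$ be the midrange of $X_j-Y_j$, $j<k$. Then $Ex_k^2=O(k^{-2})$. Hence $0<C_\infty<\infty$ and $\sum_{k\le n}|x_k|=O_P(\log n)$, which gives A4(i) and (2.5). It also follows that
$$\hat\beta_1\to\beta_\infty=1+C_\infty^{-1}\sum_{k\ge1}x_k\varepsilon_k,\qquad \hat\beta_1\sqrt n(\hat\theta-\theta)=-n^{-1/2}S_n+o_P(1).$$
The variable $n^{-1/2}S_n$ is asymptotically independent of $\beta_\infty$, and a scale mixture of centered normals determines its mixing law. A limit $N(0,\Sigma_2)$ along a subsequence would therefore force $|\beta_\infty|=1$, and so $\sum x_k\varepsilon_k\le0$. But this sum has mean zero and positive variance. ∎

## §6. Concluding Remarks

Frees and Ruppert argued that choosing the design and choosing the estimator are separate tasks. Theorem 3.2 shows how far the separation extends. Among designs satisfying A4, and subject to the exceptions described there, the rule used to select the points has no first-order effect on least squares. It can therefore be chosen for safety, convenience or control.

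The results have limits. They are asymptotic, and the slope is learned from information that may grow only like $\log n$, so the normal approximation may take hold slowly. Designs of polynomial cost, including those used with averaging, are not covered. By Theorem 3.4(c), no theorem on $\hat\theta$ based on their rate alone could cover them. Finally, a factor $(\log\log n)^{1/2}$ separates the sufficient rate in Theorem 3.2(c) from the example in Theorem 3.4(b). We have not determined the exact threshold between them.
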